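# A Rado–Edmonds Theorem for Monotone Index Policies in Stochastic Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard way to learn in a combinatorial semi-bandit is to give each basic action an index computed from its own observations, and to play the arm of largest total index. On matroids, the KL-OSM algorithm of Talebi and Proutiere does this with asymptotically optimal regret. We prove a converse. It covers all deterministic index policies, with a fixed tie-breaking order, whose indexes are monotone in an action's empirical mean and in its numbers of plays and omissions.

For independent Bernoulli rewards and arms of equal size, such a policy can attain the Graves–Lai bound on every instance if and only if the arms are the bases of a matroid. For independent Gaussian rewards with arbitrary variances, where each index knows only its own variance, we determine the exact loss for every set of arms. The best worst-case ratio to the bound is the largest number of actions that enter along one edge of the polytope of arms, and KL-OSM attains it. The Gaussian result extends to rewards that include a known set function, and the ratio is then one exactly for gross substitutes.

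**Categories and Subject Descriptors:** I.2.6 [Learning]; G.2.1 [Combinatorics]

**Keywords:** Multi-Armed Bandits; Index Policies; Matroids; Regret Lower Bounds

## 1. INTRODUCTION

Consider a coordinator who must repeatedly choose a feasible team of agents of unknown quality, such as the leaders of a multi-agent system. A simple protocol lets each agent compute one number from its own record, and lets the coordinator choose the team with the largest total. This is an *index policy*. It needs one linear optimization per round and no communication between agents. The most widely used algorithms for combinatorial Multi-Armed Bandit (MAB) problems have this form [3, 9, 18, 19].

Talebi and Proutiere [23] showed that the protocol loses nothing asymptotically when the feasible teams are the bases of a matroid. Their result is the learning counterpart of the optimality of the greedy algorithm. The offline theory says more. By the Rado–Edmonds theorem [8, 22], greedy is optimal for all weights *only* on matroids. On any other independence system, its exact worst-case ratio is a combinatorial invariant, the rank quotient [15, 17]. We ask whether these two statements also have learning counterparts.

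Exhibiting an instance on which a known index explores too much does not answer the question, because the index can be changed. Suppose, for example, that the arms are disjoint sets of size $k$ and that rewards are Gaussian with a common variance. Dividing the exploration rate by $k$ then turns the sum of the usual indexes into the optimal index for the total reward of an arm. A converse has to exclude every such adjustment, on every non-matroid.

### Contributions

Our lower bounds apply to deterministic *monotone index policies* (Definition 2), with rewards independent across actions. The indexes need not be continuous or have any interpretation as confidence bounds, and they may be tailored to the set of arms.

(a) For Bernoulli rewards and arms of equal size, an asymptotically optimal monotone index policy exists if and only if the arms are the bases of a matroid (Theorem 3). The "if" part is due to [23].

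(b) For Gaussian rewards with arbitrary variances, each known only to its own index, the best competitive ratio of a monotone index policy is exactly an integer $\kappa$ determined by the edges of the polytope of arms (Theorems 1 and 2). KL-OSM attains this ratio without tuning.

(c) Result (b) also holds when a known set function is added to the reward. In that model, an optimal monotone index policy exists exactly when the function has the gross substitutes property. This addresses, for such rewards, the question about submodular functions that closes [23].

Section 2 reviews earlier work and Section 3 defines the model. Section 4 analyzes KL-OSM on general sets of arms, and Section 5 gives the lower bounds and the characterization. Section 6 contains examples and Section 7 concludes. Proofs are in the appendix.

## 2. RELATED WORK

Index policies based on upper confidence bounds go back to [1, 20], and the KL-UCB index is analyzed in [10]. For $d$ basic actions, arms of size $m$ and smallest gap $\Delta_{\min}$, summing UCB indexes gives regret $\mathcal O(md\Delta_{\min}^{-1}\log T)$ [19]. On matroids, the factor $m$ disappears [18] and the optimal constant can be reached [23], even with finitely many queries to the matroid [25].

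For independent rewards, algorithms that score an arm as a whole improve the dependence on $m$ [5, 7]. The optimal constant is given by the Graves–Lai program [5, 13]. Under regularity conditions, it is attained by algorithms that solve this program [4, 6]. None of these algorithms is an index policy in our sense.

The closest negative result is that of Lattimore and Szepesvári [21], who exhibit a linear bandit on which optimistic algorithms are far from optimal. Gore and Kalyanakrishnan [12] show that, in the classical MAB, an index that is recomputed only when its arm is pulled cannot give optimal regret. Our indexes have access to the clock and need not be optimistic. To our knowledge, no earlier work characterizes the sets of arms that admit an optimal index policy, or determines the loss on the other sets.

Our proofs use the change of measure of Lai and Robbins [20]. The cancellation step in Lemma 2 adapts the trading argument that is used to show that a voting rule is not a weighted threshold rule [24].

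## 3. MODEL AND OBJECTIVES

### 3.1 Combinatorial Structure

Let $E=\{1,\dots,d\}$ be the set of basic actions and $\mathcal M\subseteq 2^E$ the set of arms. We assume that $|\mathcal M|\ge2$ and that every action belongs to some arm. Let $g:\mathcal M\to\mathbb R$ be a known function. For a vector $z$ and a set $S$, write $z(S)=\sum_{i\in S}z_i$. The value of arm $M$ under $\theta\in\mathbb R^d$ is
$$\mu_M(\theta)=g(M)+\theta(M).$$
We speak of the *standard case* when $g=0$ and all arms have the same size $m$. This is the setting of [5, 23].

**DEFINITION 1.** *Two distinct arms $A,B$ are* adjacent *if they are the only optimal arms for some $\theta\in\mathbb R^d$. We define*
$$\kappa=\max\{|B\setminus A| : A\text{ and }B\text{ are adjacent}\}.$$

When $g=0$, adjacent arms are the endpoints of an edge of the convex hull of the indicator vectors $\mathbf 1_M$. We use two known descriptions of the case $\kappa=1$.

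**PROPOSITION 1.**

*(i) [11] In the standard case, $\kappa=1$ if and only if $\mathcal M$ is the set of bases of a matroid.*

*(ii) [2] In general, $\kappa=1$ if and only if the following substitutes property holds. If $\theta'$ is obtained from $\theta$ by increasing coordinate $i$, and $\theta,\theta'$ have unique optimal arms $M,M'$, then $M'\subseteq M\cup\{i\}$.*

For $\mathcal M=2^E$, the property in (ii) is the gross substitutes condition of [16]. Monotone functions satisfying it are submodular [14].

### 3.2 MAB Model

In round $n$ the decision maker plays an arm $M(n)$. She earns $g(M(n))+\sum_{i\in M(n)}X_i(n)$ and observes $X_i(n)$ for $i\in M(n)$. The variables $X_i(n)$ are independent across actions and rounds. We consider two models.

- *Bernoulli model:* $X_i(n)$ is Bernoulli with mean $\theta_i\in(0,1)$, and $\mathrm{kl}_i$ is the Bernoulli Kullback–Leibler divergence.
- *Gaussian model:* $X_i(n)\sim\mathcal N(\theta_i,\sigma_i^2)$ with $\theta_i\in\mathbb R$ and $\sigma_i>0$, and $\mathrm{kl}_i(p,q)=(p-q)^2/(2\sigma_i^2)$.

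An *instance* is a vector $\theta$ with a unique optimal arm $M^\star$, together with the variances in the Gaussian model. Let $\Delta_M=\mu_{M^\star}(\theta)-\mu_M(\theta)$. The regret of policy $\pi$ is $R^\pi(T)=\mathbb E\sum_{n\le T}\Delta_{M(n)}$.

Let $\Lambda(\theta)$ be the set of mean vectors that agree with $\theta$ on $M^\star$ and for which $M^\star$ is not optimal. Writing $w_i=\sum_{M\ni i}x_M$, the Graves–Lai constant is
$$c(\theta)=\inf_{x\ge0}\Big\{\sum_M x_M\Delta_M:\ \sum_{i\notin M^\star}w_i\,\mathrm{kl}_i(\theta_i,\lambda_i)\ge1\ \ \forall\lambda\in\Lambda(\theta)\Big\}.\tag{1}$$
It is finite, and $c(\theta)\log T$ is an asymptotic lower bound on the regret of every uniformly good policy [5, 6, 13]. A policy is *$\rho$-competitive* if, on every instance,
$$\limsup_{T\to\infty}\frac{R^\pi(T)}{\log T}\le\rho\,c(\theta).$$
It is *asymptotically optimal* if it is $1$-competitive.

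### 3.3 Index Policies

Let $t_i(n)$ and $u_i(n)=n-1-t_i(n)$ be the numbers of rounds before $n$ in which action $i$ was played and omitted. Let $\hat\theta_i(n)$ be its empirical mean.

**DEFINITION 2.** *An* index policy *first plays a fixed finite sequence of arms covering $E$. In each later round it plays an arm maximizing the* score
$$g(M)+\sum_{i\in M}I_i\big(\hat\theta_i(n),t_i(n),u_i(n)\big),$$
*with ties broken by a fixed order on $\mathcal M$. Each $I_i$ is a deterministic real-valued function. It may depend on $i$, $\mathcal M$, $g$ and, in the Gaussian model, on $\sigma_i$, but not on the other variances.*

*The policy is* monotone *if there is $n_0$ such that, on the region $t,u\ge n_0$, each $I_i(p,t,u)$ is nondecreasing in $p$, nonincreasing in $t$ and nondecreasing in $u$.*

Thus better rewards do not lower an index, another sample at the same mean does not raise it, and being left out does not lower it. The UCB indexes of [3, 9, 18, 19] satisfy these conditions, whatever their exploration constants.

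## 4. THE KL-OSM ALGORITHM BEYOND MATROIDS

Let $f(n)=\log n+3\log\log n$. The index of [23] makes sense for any set of arms and in both models:
$$\omega_i(n)=\max\big\{q\ge\hat\theta_i(n):\ t_i(n)\,\mathrm{kl}_i(\hat\theta_i(n),q)\le f(n)\big\}.$$
In the Bernoulli model, $q$ is restricted to $[0,1]$. In the Gaussian model, $\omega_i(n)=\hat\theta_i(n)+\sigma_i\sqrt{2f(n)/t_i(n)}$.

**Algorithm 1** KL-OSM
> Play a fixed sequence of at least three arms covering $E$.
> In each later round $n$, play $M(n)\in\arg\max_{M\in\mathcal M}\ g(M)+\sum_{i\in M}\omega_i(n)$.

This policy is monotone. Indeed, the index is nondecreasing in $\hat\theta_i$ and in the ratio $f(t+u+1)/t$. That ratio increases in $u$, and it decreases in $t$ because $nf'(n)<f(n)$ for $n\ge10$.

**THEOREM 1.**

*(i) In the Gaussian model, KL-OSM is $\kappa$-competitive for every $(\mathcal M,g)$.*

*(ii) In the Bernoulli model, KL-OSM is asymptotically optimal if $g=0$ and $\mathcal M$ is the set of bases of a matroid.*

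**REMARK 1.** Part (ii) is the main result of [23]. We include a short proof because the original argument uses a bijection between two bases that is a valid exchange in both directions. Such a bijection does not always exist, for example in the graphic matroid of $K_4$.

*Implementation.* Each round requires one maximization of $g(M)+\omega(M)$. The algorithm does not need to know $\kappa$.

## 5. LOWER BOUND

The next theorem is our main technical result.

**THEOREM 2.** *Let $\pi$ be a $\rho$-competitive monotone index policy.*

*(i) In the Gaussian model, $\rho\ge\kappa$ for every $(\mathcal M,g)$.*

*(ii) In the Bernoulli model and the standard case, suppose that $\mathcal M$ is not the set of bases of a matroid. Then $\rho\ge\rho_0$ for a constant $\rho_0>1$ depending only on $\mathcal M$.*

*(iii) In the Bernoulli model and the standard case, suppose that two distinct arms $A,B$ are the only arms contained in $A\cup B$. Then $\rho\ge|B\setminus A|$.*

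The reason is as follows. Suppose that $A$ is optimal and $B$ is a close second. An optimal policy keeps exploring $B$ as long as the gap is below a multiple of $\sqrt{\sum_{i\in B\setminus A}v_i}$, where $v_i$ is the variance of action $i$. An index policy decides by a sum of terms, each involving a single action. The square root is not of this form when $|B\setminus A|\ge2$.

The proof constructs two lists of instances in which each action has the same parameters, only arranged differently. The policy must continue exploring on every instance of the first list and must stop on every instance of the second. Adding up the score differences gives a contradiction.

Combining Theorems 1 and 2 with Proposition 1 gives the characterization.

**THEOREM 3.** *In the standard case and in either reward model, the following are equivalent:*

*(a) $\mathcal M$ is the set of bases of a matroid;*

*(b) KL-OSM is asymptotically optimal;*

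*(c) some monotone index policy is asymptotically optimal.*

*In the Gaussian model, for every $(\mathcal M,g)$, the smallest competitive ratio of a monotone index policy is exactly $\kappa$. It equals one if and only if the substitutes property holds.*

In particular, in the Gaussian model the best ratio is never strictly between one and two.

## 6. EXAMPLES

*Perfect matchings.* If the symmetric difference of two perfect matchings is a single cycle, they are the only perfect matchings in their union, and they are adjacent. If it has several cycles, switching one of them gives two other matchings with the same total indicator vector, so the pair is not adjacent.

Hence $\kappa$ is half the length of the longest cycle that is the symmetric difference of two perfect matchings. On $K_{m,m}$ with $m\ge2$, this gives $\kappa=m$. Every monotone index policy loses a factor of at least $m$ in both models, and $m$ is the exact loss in the Gaussian model.

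*Routing.* For source–destination paths in a layered directed graph, the same argument shows that $\kappa$ is the largest length of two internally disjoint route segments with common endpoints. Theorem 2(iii) again gives the lower bound $\kappa$ for Bernoulli rewards. If all detours are short, KL-OSM is within a small factor of optimal in the Gaussian model, however long the paths are.

*A submodular reward.* Let $\mathcal M=2^E$, and let $g(M)=d-1$ if $d\in M$ and $g(M)=|M|$ otherwise. This is a coverage function, so it is monotone and submodular. Take $\theta_d=-(d-1)/2$ and $\theta_i=-1/2$ for $i<d$. The only optimal arms are $\{d\}$ and $\{1,\dots,d-1\}$, so $\kappa\ge d-1$. Submodularity alone therefore allows a loss linear in $d$.

## 7. CONCLUSION

For arms of equal size, the optimality of KL-OSM characterizes matroids, and no other monotone index policy is optimal on a non-matroid. In the Gaussian model, the edges of the polytope of arms determine the loss exactly.

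Our results are asymptotic, and they leave two questions open. We have not determined the exact ratio for Bernoulli rewards on non-matroids. We also make no claim about non-monotone indexes, or about randomized ones such as Thompson sampling.

## APPENDIX

In both appendices, the observations of each action are drawn in advance, and $\hat\theta_{i,t}$ is the mean of the first $t$ observations of action $i$. We let $N(T)$ be the number of rounds $n\le T$ in which a suboptimal arm is played. The constant $\alpha>0$ satisfies $\mathrm{kl}_i(p,q)\ge\alpha(p-q)^2$ for all $i,p,q$.

### A. PROOF OF THEOREM 1

Let $\hat R(T)=\sum_{n\le T}\Delta_{M(n)}$.

**Step 1: reduction to sample paths.** We first show, in both models, that
$$N(T)\le C\log T+W\qquad\text{for all }T\ge3,\tag{2}$$
where $C$ is a constant and $W$ is an integrable random variable.

Let $\varepsilon=\min_{M\ne M^\star}\Delta_M/(4d)$. If $M\neq M^\star$ is played after the initial rounds, then
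$$\sum_{i\in M\setminus M^\star}(\omega_i(n)-\theta_i)+\sum_{j\in M^\star\setminus M}(\theta_j-\omega_j(n))\ge\Delta_M.\tag{3}$$
So either $\omega_j(n)<\theta_j-\varepsilon$ for some $j\in M^\star$, or $\omega_i(n)>\theta_i+2\varepsilon$ for some $i\in M$.

For the first case, recall that $\mathrm{kl}_j(p,q')\ge\mathrm{kl}_j(p,q)+\mathrm{kl}_j(q,q')$ when $p\le q\le q'$. If $t_j(n)=t$, it follows that $\hat\theta_{j,t}<\theta_j$ and $t\,\mathrm{kl}_j(\hat\theta_{j,t},\theta_j)>f(n)+t\alpha\varepsilon^2$. By the Chernoff bound, this has probability at most $e^{-f(n)-t\alpha\varepsilon^2}$, which is summable over $t$ and $n$.

In the second case, action $i$ is played, so each value $t$ of $t_i(n)$ occurs at most once. Either $\hat\theta_{i,t}>\theta_i+\varepsilon$, which holds for a number of values of $t$ with finite expectation, or $t\alpha\varepsilon^2\le f(T)$. This proves (2).

By (2) and the reverse Fatou lemma, it suffices to bound $\limsup\hat R(T)/\log T$ almost surely. Fix a sample path on which $W<\infty$ and $\hat\theta_{i,t}\to\theta_i$ for all $i$. Then:

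- (P1) $\omega_j(n)\to\theta_j$ for every $j\in M^\star$.
- (P2) For all large $n$, the arm $M^\star$ is played in some round of $(n/2,n]$.

Note also that $f(n/2)\sim f(n)\sim\log n$.

**Step 2: the regret in the Gaussian model.** Define
$$Y=\big\{y\in(0,\infty)^{E\setminus M^\star}:\ y(M\setminus M^\star)\le\Delta_M\ \ \forall M\big\},\qquad \gamma=\min_{y\in Y}\sum_{i\notin M^\star}\frac{2\sigma_i^2}{y_i}.$$
The minimum is attained at some $y^\star$, since $Y$ is nonempty and bounded. We show that $\limsup\hat R(T)/\log T\le\gamma$.

All empirical means are bounded along the path. In rounds where $M^\star$ is played, comparing it with an arm containing $i$ shows that $\omega_i(n)$ is bounded above. Hence $t_i(n)\to\infty$ for every $i$. Put
$$\varphi(n)=\sqrt{f(n)},\qquad b_i(n)=\sigma_i\varphi(n)\sqrt{2/t_i(n)},\qquad S(n)=\sum_{i\notin M^\star}\sigma_i\sqrt{2t_i(n)}.$$
By (P1), the score of $M$ minus the score of $M^\star$ equals
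$$\sum_{i\in M\setminus M^\star}b_i(n)-\Delta_M+o(1).\tag{4}$$

When $M^\star$ is played, (4) is nonpositive for every $M$. So $b(n)/(1+o(1))\in Y$, and therefore
$$\frac{S(n)}{\varphi(n)}=\sum_{i\notin M^\star}\frac{2\sigma_i^2}{b_i(n)}\ge(1-o(1))\gamma.$$
Since $S$ is nondecreasing, (P2) extends this bound to all rounds.

When $M\ne M^\star$ is played, (4) is nonnegative. Moreover, $t^{-1/2}\sim2(\sqrt{t+1}-\sqrt t)$. Hence, for any $\eta\in(0,1)$, there is $n_1$ such that for all $n\ge n_1$,
$$S(n)\ge(1-\eta)\gamma\,\varphi(n),\qquad \Delta_{M(n)}\le2(1+\eta)\,\varphi(n)\big(S(n+1)-S(n)\big).$$
Summation by parts gives
$$\begin{aligned}\sum_{n=n_1}^T\varphi(n)\big(S(n+1)-S(n)\big)&\le\varphi(T)S(T+1)-\sum_{n=n_1+1}^TS(n)\big(\varphi(n)-\varphi(n-1)\big)\\&\le\varphi(T)S(T+1)-\tfrac12(1-\eta)\gamma f(T)+\mathcal O(1).\end{aligned}$$
The last line uses $\varphi(n)(\varphi(n)-\varphi(n-1))\ge\frac12(f(n)-f(n-1))$.

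Since $y^\star\in Y$, we have $\hat R(T)\ge\sum_{i\notin M^\star}y_i^\star t_i(T+1)$. The Cauchy–Schwarz inequality then gives $S(T+1)^2\le\gamma\hat R(T)$. Thus $r=\limsup\hat R(T)/f(T)$, which is finite by (2), satisfies
$$r\le(1+\eta)\big(2\sqrt{\gamma r}-(1-\eta)\gamma\big).$$
Letting $\eta\to0$ gives $(\sqrt r-\sqrt\gamma)^2\le0$, so $r=\gamma$.

**Step 3: $\gamma\le\kappa\,c(\theta)$.** The mean vectors for which $M^\star$ is optimal form a full-dimensional polyhedron. The vectors $\mathbf 1_M-\mathbf 1_{M^\star}$, $M\ne M^\star$, are pairwise non-parallel, so exactly two arms are optimal in the relative interior of each facet. Consequently, $M^\star$ is optimal as soon as it is at least as good as every arm adjacent to it.

Let $x$ be feasible in (1), and let $M$ be an arm with $M\setminus M^\star\neq\emptyset$. Minimize the constraint in (1) over the vectors $\lambda$ that differ from $\theta$ only on $M\setminus M^\star$ and make $M$ better than $M^\star$. This shows that $w_i>0$ on $M\setminus M^\star$ and that
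$$\sum_{i\in M\setminus M^\star}\frac{2\sigma_i^2}{w_i}\le\Delta_M^2 .$$
Set $y_i=\sigma_i\sqrt{2/(\kappa w_i)}$ for $i\notin M^\star$. If $M$ is adjacent to $M^\star$, then $|M\setminus M^\star|\le\kappa$, and Cauchy–Schwarz gives $y(M\setminus M^\star)\le\Delta_M$. So $M^\star$ remains optimal when each $\theta_i$, $i\notin M^\star$, is increased by $y_i$. This means that $y\in Y$. Hence
$$\sum_Mx_M\Delta_M\ge\sum_{i\notin M^\star}w_iy_i=\frac1\kappa\sum_{i\notin M^\star}\frac{2\sigma_i^2}{y_i}\ge\frac\gamma\kappa .$$
This proves part (i).

**Step 4: Bernoulli rewards on a matroid.** For $i\notin M^\star$, let $K_i\cup\{i\}$ be the unique circuit in $M^\star\cup\{i\}$, with $K_i\subseteq M^\star$. Put $\tau_i=\min_{j\in K_i}\theta_j\in(\theta_i,1)$ and $k_i=\mathrm{kl}_i(\theta_i,\tau_i)$.

When $M^\star$ is played, $\omega_i(n)\le\min_{j\in K_i}\omega_j(n)=\tau_i+o(1)$. A bounded $t_i(n)$ would force $\omega_i(n)\to1$, so $t_i(n)\to\infty$. It follows that $f(n)/t_i(n)\le k_i+o(1)$ in these rounds, and by (P2) in all rounds. Therefore $\omega_i(n)\le\tau_i+o(1)$ in all rounds.

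A basis of maximum weight never contains the strictly lightest element of a circuit. So $\omega_i(n)\ge\tau_i-o(1)$ whenever $i$ is played, which gives $t_i(T)\le(1+o(1))f(T)/k_i$.

By (3) and (P1), $\Delta_{M(n)}\le\sum_{i\in M(n)\setminus M^\star}(\tau_i-\theta_i)+o(1)$. Summing over the $\mathcal O(\log T)$ suboptimal rounds gives
$$\limsup_{T\to\infty}\frac{\hat R(T)}{\log T}\le\sum_{i\notin M^\star}\frac{\tau_i-\theta_i}{k_i}.$$

The right side is at most $c(\theta)$, as observed in [23]. Indeed, raising $\theta_i$ alone above $\tau_i$ shows that $w_i\ge1/k_i$ in (1). Raising every $\theta_i$, $i\notin M^\star$, to $\tau_i$ keeps $M^\star$ optimal, since no single exchange improves it. Hence $\Delta_M\ge\sum_{i\in M\setminus M^\star}(\tau_i-\theta_i)$, and the claim follows. □

### B. PROOF OF THEOREM 2

Fix a $\rho$-competitive monotone index policy, and arms $A,B$ with $B\setminus A\ne\emptyset$.

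A *near-tie* is a family of mean vectors $z(\delta)=z^0+\delta\zeta$, indexed by small $\delta>0$, such that:

- $A$ and $B$ are the only optimal arms at $z^0$;
- $a:=\zeta(A)-\zeta(B)>0$.

In the Bernoulli model we require $z^0\in(0,1)^d$ and set $v_i=z_i^0(1-z_i^0)$. In the Gaussian model, a near-tie also specifies fixed variances $v_i=\sigma_i^2$. Its *difficulty* is
$$\xi=\frac{2V}{a^2},\qquad\text{where }V=\sum_{i\in B\setminus A}v_i .$$
For integers $s,n$, define
$$D(z;s,n)=g(B)-g(A)+\sum_{i\in B\setminus A}I_i(z_i,s,n)-\sum_{j\in A\setminus B}I_j(z_j,n,s).$$
The first lemma turns competitiveness into deterministic inequalities on the indexes.

**LEMMA 1.** *Fix a near-tie and $x>0$, and let $s=\lceil x\delta^{-2}\log n\rceil$. The following hold for every sufficiently small $\delta$ and then for every sufficiently large $n$.*

*(i) If $x<\xi$, then $D(z(\delta);s,n)\ge0$, with equality only if ties favor $B$ over $A$.*

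*(ii) If $x>\rho\xi$, then $D(z(\delta);s,n)\le0$, with equality only if ties favor $A$ over $B$.*

PROOF. We run the policy on the instance
$$\theta=z(\delta)-\delta^2(\mathbf 1_B-\mathbf 1_A)\ \text{ for (i)},\qquad\theta=z(\delta)+\delta^2(\mathbf 1_B-\mathbf 1_A)\ \text{ for (ii)}.$$
In both cases, for small $\delta$, the unique optimal arm is $A$ and $\Delta_B\sim a\delta$. All other gaps exceed a constant $\Delta_0>0$. Below, $o(1)$ and $\mathcal O(\cdot)$ terms without an $n$ refer to $\delta\to0$.

Let $K$ be the infimum of $\sum_{i\in B\setminus A}\mathrm{kl}_i(\theta_i,\lambda_i)$ over the vectors $\lambda$ that agree with $\theta$ outside $B\setminus A$ and make $B$ better than $A$. We may restrict this infimum to $0\le\lambda_i-\theta_i\le2\Delta_B$. On that range, $\mathrm{kl}_i(\theta_i,\lambda_i)=(1+o(1))(\lambda_i-\theta_i)^2/(2v_i)$. Hence
$$K\sim\Delta_B^2/(2V)\sim\delta^2/\xi .$$

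*Upper bounds on exploration.* In (1), take $x_B=1/K$ and $x_M=d^2/(\alpha\Delta_0^2)$ for $M\notin\{A,B\}$. The constraint holds for every $\lambda$ under which $B$ beats $A$, by the definition of $K$. If another arm $M$ beats $A$, then $\lambda_i-\theta_i\ge\Delta_0/d$ for some $i\in M\setminus A$, and the constraint holds again. So $c(\theta)\le\Delta_B/K+\mathcal O(1)$.

Let $N_B(n)$ count the plays of $B$ in the first $n$ rounds, and let $N'(n)=N(n)-N_B(n)$. Since $\Delta_B$ is the smallest gap, competitiveness gives
$$\limsup_n\frac{\mathbb E N(3n)}{\log n}\le\frac{\rho\xi+o(1)}{\delta^2},\qquad\limsup_n\frac{\mathbb E N'(n)}{\log n}=\mathcal O(1/\delta).\tag{5}$$

*A lower bound on exploration.* We claim that, for every $x'<\xi$ and all small $\delta$,
$$\liminf_n\ \mathbb P\big[N_B(n)>x'\delta^{-2}\log n\big]\ge1-\mathcal O(\sqrt\delta).\tag{6}$$
Take $x''\in(x',\xi)$. Let $G_n$ be the event that every $i\in B\setminus A$ is played at most $x''\delta^{-2}\log n$ times in the first $n$ rounds. For small $\delta$, we can choose $\lambda$ in the definition of $K$, within $\mathcal O(\delta)$ of $\theta$, and $\eta>0$ such that
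$$x''\delta^{-2}\sum_{i\in B\setminus A}\mathrm{kl}_i(\theta_i,\lambda_i)<1-2\eta .$$
Under $\lambda$, the unique optimal arm is $B$ and the regret is $\mathcal O(\log n)$. On $G_n$, the arm $B$ is played only $\mathcal O(\log n)$ times. Markov's inequality therefore gives $\mathbb P_\lambda[G_n]=\mathcal O(n^{-1}\log n)$.

Let $L_n$ be the log-likelihood ratio of $\theta$ to $\lambda$ for the first $n$ rounds. It is a sum, over $i\in B\setminus A$, of partial sums of i.i.d. terms with mean $\mathrm{kl}_i(\theta_i,\lambda_i)$. By the strong law of large numbers, $\mathbb P_\theta[G_n,\ L_n>(1-\eta)\log n]\to0$. Also,
$$\mathbb P_\theta\big[G_n,\ L_n\le(1-\eta)\log n\big]\le n^{1-\eta}\,\mathbb P_\lambda[G_n]\to0 .$$
So $\mathbb P_\theta[G_n]\to0$. Outside $G_n$, we have $N_B(n)+N'(n)>x''\delta^{-2}\log n$. By (5) and Markov's inequality, $N'(n)>\delta^{-3/2}\log n$ has limiting probability $\mathcal O(\sqrt\delta)$. This proves (6).

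*A typical event.* Let $\ell=\sqrt{\log n}$. Let $H_n$ be the event that:

- for every $n'\ge\ell$, the arm $A$ is played in at least half of the first $n'$ rounds;
- $|\hat\theta_{i,t}-\theta_i|\le\delta^2$ for all $i$ and all $t\ge\ell/2$.

For fixed $\delta$, the first condition fails with probability at most
$$\sum_{h:\,2^h\ge\ell}\mathbb P[N(2^h)>2^{h-2}]=\sum_{h:\,2^h\ge\ell}\mathcal O(h2^{-h})\to0 .$$
The second fails with vanishing probability by the strong law. So $\mathbb P[H_n]\to1$.

*Proof of (i).* Apply (6) with $x'\in(x,\xi)$. For small $\delta$ and large $n$, some sample path in $H_n$ has $N_B(n)\ge s+1$. Consider the round of the $(s+1)$-th play of $B$ on that path. At least $s/2\ge\max(n_0,\ell/2)$ earlier rounds played $A$. Writing $z=z(\delta)$, in this round we have
$$\begin{array}{llll}\hat\theta_i\le z_i,& t_i\ge s,& n_0\le u_i\le n& \text{for }i\in B\setminus A,\\ \hat\theta_j\ge z_j,& n_0\le t_j\le n,& u_j\ge s&\text{for }j\in A\setminus B.\end{array}$$
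The indexes of $A\cap B$ cancel in the difference of scores. By monotonicity, $D(z;s,n)$ is therefore at least the score of $B$ minus the score of $A$. This difference is nonnegative because $B$ is played. If $D=0$, the two scores are equal, and so ties favor $B$.

*Proof of (ii).* By (5) and Markov's inequality, the event $N(3n)\le s$ has limiting probability at least $1-\rho\xi/x-o(1)$. By (6), the event $N_B(n)\ge\ell$ has limiting probability at least $1-\mathcal O(\sqrt\delta)$. For small $\delta$ and large $n$, some sample path in $H_n$ satisfies both.

Since $s<n$, the arm $A$ is played in some round of $(2n,3n]$ on that path. In this round,
$$\begin{array}{llll}\hat\theta_i\ge z_i,& \ell\le t_i\le s,& u_i\ge n& \text{for }i\in B\setminus A,\\ \hat\theta_j\le z_j,& t_j\ge n,& \ell\le u_j\le s&\text{for }j\in A\setminus B.\end{array}$$
By monotonicity, $D(z;s,n)$ is at most the score of $B$ minus the score of $A$, which is nonpositive. If $D=0$, then ties favor $A$. □

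**LEMMA 2.** *Let $\mathcal L$ and $\mathcal L'$ be two lists of near-ties for $(A,B)$, of the same finite length. Suppose that, for each action $i$, the triples $(z_i^0,\zeta_i,v_i)$ form the same multiset in both lists. Then*
$$\rho\ \ge\ \frac{\min_{\mathcal L}\xi}{\max_{\mathcal L'}\xi}.$$

PROOF. Otherwise, choose $x$ strictly between $\rho\max_{\mathcal L'}\xi$ and $\min_{\mathcal L}\xi$. Take $\delta$ and $n$ for which Lemma 1 applies to every member of both lists. Then $D\ge0$ throughout $\mathcal L$ and $D\le0$ throughout $\mathcal L'$.

Now $D$ is a constant plus a sum of terms, each determined by the triple of one action. So its sums over the two lists are equal, and all these values of $D$ vanish. Ties then favor both $B$ over $A$ and $A$ over $B$, a contradiction. □

It remains to construct the lists.

**Proof of Theorem 2(i).** Choose adjacent arms with $B\setminus A=\{i_1,\dots,i_k\}$ and $k=\kappa$. Choose $z^0$ at which they are the only optimal arms, and fix $\varepsilon\in(0,1)$. For $S\subseteq\{1,\dots,k\}$, define the near-tie $Z_S$ by
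$$(v_{i_l},\zeta_{i_l})=\begin{cases}(1,-1)&\text{if }l\in S,\\(\varepsilon^3,-\varepsilon)&\text{if }l\notin S.\end{cases}$$
All other actions have $v_i=1$ and $\zeta_i=0$.

Let $\mathcal L$ consist of $Z_{\{1\}},\dots,Z_{\{k\}}$. Let $\mathcal L'$ consist of $Z_{\{1,\dots,k\}}$ and $k-1$ copies of $Z_\emptyset$. Each $l$ belongs to exactly one of the sets $S$ in each list, so Lemma 2 applies. The difficulties are
$$\xi(Z_{\{l\}})=\frac{2(1+(k-1)\varepsilon^3)}{(1+(k-1)\varepsilon)^2},\qquad\xi(Z_{\{1,\dots,k\}})=\frac2k,\qquad\xi(Z_\emptyset)=\frac{2\varepsilon}k .$$
Letting $\varepsilon\to0$ gives $\rho\ge k$.

**Proof of Theorem 2(iii).** Write $B\setminus A=\{i_1,\dots,i_k\}$ and $A\setminus B=\{j_1,\dots,j_k\}$. Let $\beta=1/(2m+2)$. Define $Z_S$ as follows.

- For $l\in S$, both $i_l$ and $j_l$ have $z^0=1-\beta$, and $\zeta_{i_l}=-1$.
- For $l\notin S$, both have $z^0=1-\beta\varepsilon^3$, and $\zeta_{i_l}=-\varepsilon$.
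- Actions in $A\cap B$ have $z^0=1-\beta$, and actions outside $A\cup B$ have $z^0=\beta$.
- All other coordinates of $\zeta$ are zero.

At $z^0$, the arms $A$ and $B$ have the same value, which is at least $m(1-\beta)$. Every other arm contains an action outside $A\cup B$, so its value is at most $m-1+\beta<m(1-\beta)$. Hence each $Z_S$ is a near-tie.

Use the same two lists as in part (i), and put $v=\beta(1-\beta)$. As $\varepsilon\to0$, we have $\xi(Z_{\{l\}})\to2v$ and $\xi(Z_\emptyset)\to0$, while $\xi(Z_{\{1,\dots,k\}})=2v/k$. Lemma 2 gives $\rho\ge k$.

**Proof of Theorem 2(ii).** By Proposition 1(i), there are adjacent arms with $|B\setminus A|=|A\setminus B|\ge2$. Choose distinct $i_1,i_2\in B\setminus A$ and distinct $j_1,j_2\in A\setminus B$.

In the standard case, positive scaling and adding a constant to all coordinates preserve the set of optimal arms. So there is $\bar z\in(0,1/2)^d$ at which $A$ and $B$ are the only optimal arms. Let $e_i$ denote the $i$-th unit vector. For $p\in\{0,1\}^2$, put
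$$z^0(p)=\bar z+\tau p_1(e_{i_1}+e_{j_1})+\tau p_2(e_{i_2}+e_{j_2}).$$
For small $\tau>0$, all four vectors lie in $(0,1/2)^d$ and have exactly $A$ and $B$ as optimal arms.

The Bernoulli variance is strictly increasing on $(0,1/2)$. Hence the corresponding totals satisfy $V_p=V_{00}+p_1h_1+p_2h_2$ with $h_1,h_2>0$. By strict concavity of the square root,
$$r:=\frac{\sqrt{V_{01}}+\sqrt{V_{10}}}{\sqrt{V_{00}}+\sqrt{V_{11}}}>1 .$$
Define
$$a_{01}=\sqrt{V_{01}},\qquad a_{10}=\sqrt{V_{10}},\qquad a_{00}=r\sqrt{V_{00}},\qquad a_{11}=r\sqrt{V_{11}}.$$
Then $a_{00}+a_{11}=a_{01}+a_{10}$, so $a_p=\psi_1(p_1)+\psi_2(p_2)$ for some functions $\psi_1,\psi_2$. Set $\zeta(p)=\psi_1(p_1)e_{j_1}+\psi_2(p_2)e_{j_2}$. This defines four near-ties, with $a=a_p$.

The triple of any one action depends on at most one of $p_1,p_2$. Lemma 2 therefore applies to $\mathcal L=(01,10)$ and $\mathcal L'=(00,11)$. The difficulties are $2$ on $\mathcal L$ and $2/r^2$ on $\mathcal L'$. Hence $\rho\ge r^2>1$, and $r$ depends only on $\mathcal M$. □
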